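\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\one}{\mathbf 1}
\newcommand{\calM}{\mathcal M}
\newcommand{\calD}{\mathcal D}
\newcommand{\tk}{\tau_{\mathrm{kn}}}
\newcommand{\tu}{\tau_{\mathrm{un}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Minimax Threshold for Variable Selection in Monotone Regression with Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision stump is a poor estimator, yet it can identify the relevant variables of a regression model. We determine how much easier selection is than estimation when the regression function is bounded and monotone in each of $s$ unknown variables out of $p$, with arbitrary interactions and no smoothness. The signal of a variable is its total effect. Put $\nu=(\log p)/n$, and let $R$ be the rate of isotonic estimation in $s-1$ variables. When the law of the predictors is known, the smallest signal that permits exact recovery is of order $\nu+\sqrt{\nu R}$, with no logarithmic gap. For $s\ge3$ and $p$ polynomial in $n$, the exponent is $s/(2s-2)$, which exceeds $1/2$ however many variables interact. When the law is unknown, the threshold gains exactly the term $(\nu R/n)^{1/(s+1)}$, and the curse of dimensionality returns. Both thresholds are attained by weighting a stump with an upper envelope of its local effect. We also quantify the value of additional splits. Marginal screening cannot pass the exponent $1/2$, forward selection with single splits reaches $s/(2s-1)$, and forward selection with two splits is minimax optimal up to logarithms in time quadratic in $p$.
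\end{abstract}

\section{Introduction}

Scientists often want to know which predictors affect a response long before they have enough data to learn how. For linear and additive models, screening methods answer this question with few observations \cite{FL,FFS}. Much less is known when the predictors interact.

\subsection{Screening with stumps}

Klusowski and Tian \cite{KT} rank variables by the impurity reduction of an optimal decision stump, a procedure they call SDI. Suppose that the marginal projections $\E[Y\mid X_j]$ are monotone and that the relevant variables are independent of the irrelevant ones. They prove that SDI succeeds once the projections of the relevant variables have variance of order $\log(n)\log(np)/n$. This is far below the error with which a monotone function can be estimated, so selection does not require estimation. They close with two difficulties: stumps capture interactions badly, and it is not known how further splits could improve the guarantees.

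\subsection{Total effects}

Under interactions, the variance of the marginal projection understates the importance of a variable. The usual replacement is the \emph{total effect} \cite{HS}
\[
T_j=\E\,\Var\big(g(\mathbf X)\mid \mathbf X_{-j}\big),
\]
where $g$ is the regression function. It is the increase in the best possible squared prediction error when $X_j$ is withheld. For additive models with independent predictors, the two measures agree. In general they do not. If $\mathbf X$ is uniform and
\begin{equation}\label{example}
g(\mathbf x)=\one\{x_1>1/2-\epsilon\,\mathrm{sign}(x_j-1/2)\},
\end{equation}
then $T_j=\epsilon/2$, while the marginal projection has variance $\epsilon^2$.

\subsection{New contributions}

We keep monotonicity, allow arbitrary interactions, and ask two questions.
\begin{itemize}
\item How small can the total effects be if the support is to be recovered?
\item How many splits are needed to reach that limit?
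\end{itemize}

Theorems \ref{known} and \ref{unknown} answer the first question up to constant factors, for every fixed $s$ and jointly in $n$ and $p$. Relevant and irrelevant variables may be dependent. With a known design, the main term of the threshold is the \emph{geometric mean} of the parametric rate and the rate of estimation in $s-1$ variables. With an unknown design, a further term appears, and its exponent tends to zero as $s$ grows.

Both upper bounds rest on one observation. The local effect $D$ of a variable in a monotone model is nonnegative. Any weight $w\ge D$ therefore satisfies $\int wD\ge\int D^2$, even if $D$ is too small to be estimated. Hence a stump should be weighted by an upper confidence bound for $D$ rather than by an estimate of it.

For the second question, Theorem \ref{forward} analyzes a forward search that looks $k$ splits ahead. When $p$ is polynomial in $n$, depth two is optimal up to logarithms, whatever the order of the interactions. Propositions \ref{marginal} and \ref{sq} give lower bounds for marginal methods and for statistical query algorithms.

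\subsection{Organization}

Section \ref{setup} presents the model, earlier work and the algorithms, and Section \ref{prelim} states three lemmas. The minimax thresholds are in Section \ref{minimax} and the role of depth is treated in Section \ref{depth}. Section \ref{compare} compares the rates and Section \ref{discussion} concludes. Full proofs are in the appendix.

\section{Setup and algorithms}\label{setup}

\subsection{Notation}

We write $|A|$ for volume or cardinality. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2$ of Lebesgue measure on a unit cube. For a vector $x$ and a number $r$, the vector $x+r$ has coordinates $x_i+r$. Let $\xi(u)=\mathrm{sign}(u-1/2)$. A \emph{dyadic} number is one of $1,1/2,1/4,\dots$.

Throughout, $n\ge2$, $s\ge2$ and $2s\le p\le e^n$. Put
\[
\nu=\frac{\log p}{n},\qquad \theta_d=\min\Big(\frac1d,\frac23\Big),\qquad R=n^{-\theta_{s-1}},
\]
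\[
\tk=\nu+\sqrt{\nu R},\qquad\qquad \tu=\tk+\Big(\frac{\nu R}{n}\Big)^{1/(s+1)}.
\]
Positive constants $c,C$ depend only on $s$, on the parameters $\Lambda,\sigma$ below, and on the error level $\alpha$ where one is present.

\subsection{Learning setting}

We observe independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^p$ and $Y=g(\mathbf X)+\varepsilon$.

\begin{assumption}[Sparse monotone model]\label{A1}
The function $g$ takes values in $[0,1]$ and depends only on a set $S$ of at most $s$ coordinates. In each of them it is nondecreasing or nonincreasing. The directions are unknown.
\end{assumption}

\begin{assumption}[Nondegenerate design]\label{A2}
For each $j$, the conditional density of $X_j$ given $\mathbf X_{-j}$ lies in $[1/\Lambda,\Lambda]$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{A3}
$\E[\exp(y\varepsilon)\mid\mathbf X]\le\exp(y^2\sigma^2/2)$ for all real $y$.
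\end{assumption}

These assumptions hold throughout. Let $\calM(\tau)$ be the class of functions in Assumption \ref{A1} with $T_j\ge\tau$ for all $j\in S$. The design is \emph{known} if a procedure may use the law of $\mathbf X$, as in the model-X framework \cite{CFJL}. Independent uniform predictors are the case $\Lambda=1$.

For a set $B$ of coordinates, let $q_B$ be the conditional density of $\mathbf X_B$ given $\mathbf X_{-B}$. The density of one coordinate given some of the others is an average of its full conditional densities. By the chain rule, both $q_B$ and the marginal density of $\mathbf X_B$ therefore lie in $[\Lambda^{-|B|},\Lambda^{|B|}]$.

Our procedures split the data. To lighten notation we give them two independent samples of size $n$, which affects only constants.

\subsection{Prior art}

Stump screening was analyzed in \cite{KABT,KT} and sharpened for linear and monotone additive models in \cite{BHS}. Gamarnik and Gaudio \cite{GG} recover the support of a sparse isotonic function by linear programming. All these guarantees are stated in terms of marginal signals. That a relevant variable of a monotone function has a nonzero marginal signal is classical for Boolean functions \cite{MOS}. Work on deeper greedy trees \cite{TKB,XCT} concerns estimation under further conditions on $g$.

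The minimax squared error of isotonic regression in $d$ variables is $n^{-\theta_d}$, up to a logarithm when $d=2$ \cite{HWCS,DZ}. Selection under smoothness assumptions is studied in \cite{CD}. We know of no previous determination of the selection threshold for monotone models with interactions.

The closest result comes from crowdsourcing. There one orders two isotonic vectors of length $n$, one of which dominates the other. The critical normalized squared distance is $n^{-5/6}$ up to logarithms \cite{PCV}, and this is our exponent for $s=2$. The idea of first locating where such vectors may differ, and then summing over that region, is due to \cite{LM,PCV}.

We borrow several other ideas. Learning a test direction on one sample and using it on another is the basis of \cite{LKSS}. Our envelope is related to shape-restricted confidence bands \cite{Du} and to max--min block estimators \cite{DZ}. Ordered pairs are used to test conditional independence in \cite{HSBS}. The lower bounds use sparse mixtures \cite{IS} and joint perturbations of the design and the regression function \cite{RTLV}.

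\subsection{Envelope-weighted stumps}\label{envsec}

Fix a set $B$ of $s$ coordinates, signs $e\in\{\pm1\}^B$, and $j\in B$. Reflect $x_i\mapsto1-x_i$ whenever $e_i=-1$. Write a point of $[0,1]^B$ as $(x,u)$, where $u$ is coordinate $j$ and $x\in[0,1]^d$, $d=s-1$. Let $\kappa\ge1$ be a tuning constant. For $0<u\le1/2$ and dyadic $t$, put $r_t=(\kappa/(nut^2))^{1/d}$ and
\[
A_t^+=[x,x+r_t]\times[1-u,1-u/2],\qquad A_t^-=[x-r_t,x]\times[u/2,u].
\]
Let $\widehat D_t$ be the mean first-sample response in $A_t^+$ minus that in $A_t^-$, where an empty mean is $0$. If either box leaves the unit cube, set $\widehat D_t=1$ instead. The \emph{envelope} and the \emph{weighted stump} are
\begin{gather*}
w(x,u)=w(x,1-u)=\max\{t\text{ dyadic}:\ \widehat D_{t'}\ge t/2\text{ for all dyadic }t'\le t\},\\
\phi_{B,e,j}(x,u)=w(x,u)\,\xi(u).
\end{gather*}
The maximum exists because $\widehat D_t=1$ for all small $t$.

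For any $B$ and $\phi:[0,1]^B\to[-1,1]$, a sample yields the statistic
\[
\widehat\phi=\frac1n\sum_{i=1}^n\frac{\phi(\mathbf X_{iB})\,Y_i}{q_B(\mathbf X_i)}.
\]
We call $\phi$ \emph{significant at level $\lambda$} if $|\widehat\phi|>2(\|\phi\|\sqrt\lambda+\lambda)$. Below, $C_0$ is a large tuning constant.

\paragraph{Algorithm 1 (known design).} Select $j$ if some $\phi_{B,e,j}$ is significant at level $C_0\nu$ on the second sample.

\paragraph{Algorithm 2 (unknown design).} A \emph{candidate} is a set $J$ of at most $s$ coordinates together with signs $e'\in\{\pm1\}^J$. Write $\mathbf x\preceq\mathbf x'$ if $e_i'x_i\le e_i'x_i'$ for all $i\in J$. Put $h=1/\lceil\max(1/\tu,n^{1/d})\rceil$. For each candidate and each $(B,e,j)$ with $j\notin J$, do the following.
\begin{enumerate}
\item Cut the range $[0,1]^d$ of $x$ into cells $Z$ of side $h$. Let $w_Z(u)$ be the average of $w(x,u)$ over $x\in Z$.
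\item Call a cell \emph{paired} if it contains at least two second-sample points. Denote the first two by $(\mathbf X,Y)$ and $(\mathbf X',Y')$, and their $u$-coordinates by $u,u'$.
\item Summing over the paired cells, compute $\Gamma=\sum\|w_Z\|^2$ and
\[
U=\sum\big(w_Z(u)+w_Z(u')\big)\,\one\{u>1/2>u',\ \mathbf X\preceq\mathbf X'\}\,(Y-Y').
\]
\item Reject the candidate if $U>C_0(\sqrt{\Gamma\log p}+\log p)$.
\end{enumerate}
Output the set $J$ of a smallest candidate that is never rejected, or the empty set if there is none.

\subsection{Forward selection with $k$ splits}

Let $\ell=\lceil\log_2n\rceil$ and $\calD=\{2^{-1},\dots,2^{-\ell}\}$. A \emph{tail} is a set $\{x_i\ge1-\rho\}$ (an upper tail) or $\{x_i\le\rho\}$, with $\rho\in\calD$. A \emph{branch} $\pi=(Q,H)$ of depth at most $k$ consists of a tail $H$ and an intersection $Q$ of at most $k-1$ tails, all in distinct coordinates. Thus $Q$ is a node of a tree and $H$ splits it. The coordinate of $H$ is the \emph{last variable} of $\pi$.

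If $\pi$ uses no coordinate of a set $J$, and $W\subset[0,1]^J$, put
\[
\phi_{W,\pi}=\one_W\one_Q\,(\one_H-|H|).
\]
The set $B$ attached to this stump consists of $J$ and the coordinates of $\pi$.

\paragraph{Algorithm 3 (known design).} Put $\lambda_0=C_0\log(n)/n$ and $\lambda=C_0\log(np)/n$. Start from $J=\emptyset$, and repeat the following until $J$ stops growing or $|J|\ge s$.
\begin{enumerate}
\item For each $a\in\calD\cup\{1\}$ with $a^{-|J|}\le n$, cut $[0,1]^J$ into cells $Z$ of side $a$.
\item For each branch $\pi$ of depth at most $k$ that avoids $J$, let the \emph{local region} $W(a,\pi)$ be the union of the cells for which $\phi_{Z,\pi}$ is significant at level $\lambda_0$ on the first sample.
\item Estimate each cell mean by $\widehat{\one_Z}/|Z|$ on the first sample, with $B=J$. For $t\in\calD$, let the \emph{edge region} $W(a,t)$ be the union of the boundary cells and of the cells that touch two cells whose estimates differ by more than $t$.
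\item Add to $J$ the last variable of every $\pi$ for which some $\phi_{W,\pi}$ is significant at level $\lambda$ on the second sample. Here $W$ ranges over the regions $W(a,\pi)$, the regions $W(a,t)$, and the whole cube.
\end{enumerate}
When $J=\emptyset$, only the whole cube is used. The output is $\widehat S=J$.

\subsection{Computational issues}

Algorithms 1 and 2 search over all sets of $s$ coordinates and serve to locate the statistical limit. Algorithm 3 needs $O(p^kn\ell^{k+2})$ operations and evaluations of the densities $q_B$, which equal $1$ for the uniform design. The power of $p$ does not depend on $s$.

\section{Preliminaries}\label{prelim}

Let $g_B(x_B)=\E\,g(x_B,\mathbf X_{-B})$ be the partial dependence function \cite{Fr}. It inherits the monotonicity of $g$ and does not depend on irrelevant coordinates, even if the predictors are dependent. The CART impurity reduction \cite{BFOS} of $g_B$, for the split of $W\cap Q$ by $H$, is
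\[
\Delta(W,\pi)=\ip{\phi_{W,\pi}}{g_B}^2/\|\phi_{W,\pi}\|^2,
\]
with $0/0=0$. The first lemma connects these population quantities to the data.

\begin{lemma}\label{conc}
Let $|B|\le2s$, $\phi:[0,1]^B\to[-1,1]$ and $\lambda>0$. With probability at least $1-2e^{-cn\lambda}$,
\begin{equation}\label{dev}
|\widehat\phi-\ip{\phi}{g_B}|\le\|\phi\|\sqrt\lambda+\lambda .
\end{equation}
If \eqref{dev} holds for $\phi=\phi_{W,\pi}$, then
\begin{equation}\label{sig}
\Delta(W,\pi)\ge16\lambda\ \Longrightarrow\ \phi\text{ is significant at level }\lambda\ \Longrightarrow\ \Delta(W,\pi)>\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Conditioning on $\mathbf X_{-B}$ shows that each summand of $\widehat\phi$ has mean $\ip{\phi}{g_B}$. For $m\ge2$, its $m$th absolute moment is at most $C^mm!\,\|\phi\|^2$. Bernstein's inequality gives \eqref{dev}, and the second implication in \eqref{sig} follows at once.

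For the first, $\ip{\phi}{g_B}$ equals $\|\phi\|^2$ times a difference of two averages of $g_B$, so $\Delta\le\|\phi\|^2$. If $\Delta\ge16\lambda$, then $\|\phi\|\ge4\sqrt\lambda$. Hence $|\ip{\phi}{g_B}|\ge4\|\phi\|\sqrt\lambda>3(\|\phi\|\sqrt\lambda+\lambda)$.
\end{proof}

The next lemma is the source of the geometric mean. The estimation error $R$ inflates the norm of the weighted stump, but it takes nothing away from its signal.

\begin{lemma}\label{env}
Let $B\supset S$, $|B|=s$ and $j\in B$, and let $e$ make $g$ nondecreasing. Put $D(x,u)=|g(x,1-u)-g(x,u)|$ and $\Theta=\|D\|^2$. Then $\Theta\ge\Lambda^{-s}T_j$. For each $\alpha\in(0,1)$ there is a constant $\kappa$ such that, with probability at least $1-\alpha$, the function $\phi=\phi_{B,e,j}$ satisfies
\begin{equation}\label{envineq}
\ip{\phi}{g}\ge\Theta/8\qquad\text{and}\qquad\|\phi\|^2\le C(\Theta+R).
\end{equation}
\end{lemma}

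The last lemma describes what $k$ splits can see of an interaction among $m$ variables. An \emph{upper branch} is one built from upper tails. For $\psi$ on $[0,1]^m$, define
\[
\delta_\pi(\psi)=\frac{\ip{\psi}{\one_Q(\one_H-|H|)}}{\|\one_Q(\one_H-|H|)\|}.
\]
This is linear in $\psi$. It is nonnegative if $\pi$ is an upper branch and $\psi$ is nondecreasing.

\begin{lemma}\label{iso}
Let $1\le k\le m\le s$. Let $E\subset[0,1]^m$ have a nondecreasing indicator and volume $\eta\in[2^{-\ell},3/4]$. Then some upper branch of depth at most $k$ satisfies
\[
\delta_\pi(\one_E)\ge c\,\ell^{-k}\eta^{1-k/(2m)}.
\]
\end{lemma}

Lemmas \ref{env} and \ref{iso} are proved in Appendix \ref{appA}.

\section{The minimax thresholds}\label{minimax}

In the lower bounds, Gaussian noise means that $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf X$, with $\sigma>0$.

\begin{theorem}[Known design]\label{known}
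(a) For each $\alpha\in(0,1)$ there are constants $\kappa,C_0,C$ such that, for every $g\in\calM(C\tk)$, Algorithm 1 returns $S$ with probability at least $1-\alpha$.

(b) Let the noise be Gaussian. There is a constant $c$ such that, for every design satisfying Assumption \ref{A2} and every selector $\widehat S$, some $g\in\calM(c\tk)$ has $\PP(\widehat S\ne S)\ge1/5$.
\end{theorem}

\begin{theorem}[Unknown design]\label{unknown}
(a) For each $\alpha\in(0,1)$ there are constants $\kappa,C_0,C$ such that, for every $g\in\calM(C\tu)$ and every design satisfying Assumption \ref{A2}, Algorithm 2 returns $S$ with probability at least $1-\alpha$.

(b) Let the noise be Gaussian and let $\Lambda>1$. There is a constant $c$ such that every selector has $\PP(\widehat S\ne S)\ge1/5$ for some $g\in\calM(c\tu)$ and some design satisfying Assumption \ref{A2}.
\end{theorem}

\begin{proof}[Proof sketch of Theorems \ref{known} and \ref{unknown}]
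By Lemma \ref{env}, the standardized signal of the weighted stump is at least of order $\Theta/\sqrt{\Theta+R}$. It exceeds $\sqrt\nu$ once $\Theta\ge C\tk$. When the design is unknown, matching at distance $h$ removes confounding up to a bias of order $h$ and leaves about $n^2h^{s-1}$ pairs. Taking $h$ no larger than the signal gives $\tu$.

For the lower bounds, we let the unknown variable act only in a few randomly chosen cells of an antichain, each too small to be examined separately. When the design is unknown, we also tilt it so that no single observation carries any information. The details are in Appendices \ref{appB} and \ref{appC}.
\end{proof}

For $s\ge3$ and small $\tau$, Theorem \ref{known} says that the sample size needed to recover all total effects of size $\tau$ is of order
\[
\frac{\log p}{\tau}+\Big(\frac{\log p}{\tau^2}\Big)^{1-1/s}.
\]
By comparison, estimating $g$ to squared error $\tau$ takes at least of order $\tau^{-s}$ observations.

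\section{The value of additional splits}\label{depth}

A \emph{marginal method} ranks the variables by scores, where the score of $j$ depends only on $(X_{ij},Y_i)_{i\le n}$. SDI and the methods of \cite{FL,FFS,KABT} are examples. Within this family a single split is already optimal.

\begin{proposition}\label{marginal}
Let $\mathbf X$ be uniform. For $g\in\calM(C\sqrt\nu)$, the scores $|\sum_i\xi(X_{ij})Y_i|$ rank $S$ above its complement with probability at least $1-\alpha$. Under Gaussian noise, every marginal method fails to do so with probability at least $1/4$ for some $g\in\calM(c\sqrt\nu)$ with two relevant variables.
\end{proposition}

Conditioning on the variables already found, and looking ahead, closes the gap between $\sqrt\nu$ and $\tk$. The next result needs no lower bound on the signals.

\begin{theorem}\label{forward}
Let $1\le k\le s$, and let the constant $C_0$ be large enough. With probability at least $1-1/n$, the output of Algorithm 3 satisfies $\widehat S\subset S$ and
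\begin{equation}\label{fwd}
\E\,\Var\big(g(\mathbf X)\mid\mathbf X_{\widehat S}\big)\le C\ell^{5k+3}\Big(\nu^{s/(2s-k)}+\sqrt{\nu R}\Big),
\end{equation}
where $\widehat S$ is held fixed on the left. In particular, $\widehat S=S$ on this event if every $T_j$, $j\in S$, exceeds the right side.
\end{theorem}

\begin{proof}[Proof sketch of Theorem \ref{forward}]
Suppose that the missing variables matter at a value $x$ of the selected ones. By Lemma \ref{iso}, some branch sees them there. By monotonicity, either their effect persists on a whole cell above $x$, or the regression function rises sharply near $x$. Local regions capture the first case and edge regions capture the second. The details are in Appendix \ref{appD}.
\end{proof}

For $k=2$, the bracket in \eqref{fwd} is at most $2(\log p)^{1/(2s-2)}\tk$. Depth two is therefore optimal up to logarithms when $p$ is polynomial in $n$. More generally, let $\log p\le n^\gamma$ with $0<\gamma<1$. The bracket is then at most $2\tk$ for $k=\min(s,\lceil2/(1-\gamma)\rceil)$, a depth that is bounded independently of $s$.

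The first term of \eqref{fwd} reflects a computational obstruction. In the statistical query model \cite{FGRVX}, an algorithm submits functions $\psi(\mathbf x,y)\in[0,1]$. If $\mu=\E\psi$, the oracle $\mathrm{VSTAT}(N)$ may return any number within $\max(1/N,\sqrt{\mu(1-\mu)/N})$ of $\mu$.

\begin{proposition}\label{sq}
Let $\mathbf X$ be uniform, let the noise be Gaussian, and let $1\le k<s$ and $N\ge1$. Any algorithm that uses $\mathrm{VSTAT}(N)$ and recovers $S$ with probability at least $4/5$ for all $g\in\calM(cN^{-s/(2s-k)})$ makes at least $c\,p^{k+1}/N$ queries.
\end{proposition}

A sample of size $n$ answers polynomially many (in $p$) fixed queries with $N$ of order $1/\nu$. In this model, and for $p$ much larger than $n$, improving on $\nu^{s/(2s-k)}$ therefore costs almost another factor of $p$.

\section{Comparing the rates}\label{compare}

Let $p$ be polynomial in $n$. The table gives the exponent $\theta$ in each rate $n^{-\theta}$, ignoring logarithms. The row for marginal screening refers to the uniform design.

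\begin{center}
\begin{tabular}{lcccc}
\hline
 & $s=2$ & $s=3$ & general $s\ge3$ & limit\\
\hline
Estimation of $g$ \cite{HWCS,DZ} & $1/2$ & $1/3$ & $1/s$ & $0$\\
Best marginal screening & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
Algorithm 3, one split & $2/3$ & $3/5$ & $s/(2s-1)$ & $1/2$\\
Algorithm 3, two splits & $5/6$ & $3/4$ & $s/(2s-2)$ & $1/2$\\
Minimax, known design & $5/6$ & $3/4$ & $s/(2s-2)$ & $1/2$\\
Minimax, unknown design & $5/6$ & $5/8$ & $(2s-1)/(s^2-1)$ & $0$\\
\hline
\end{tabular}
\end{center}

\paragraph{Stump screening.} The nearly parametric threshold of \cite{KT} concerns the variance of the marginal projection. By \eqref{example}, that variance can be of order $T_j^2$. This explains the exponent $1/2$.

\paragraph{Selection through estimation.} Thresholding the total effects of a minimax estimate of $g$ is guaranteed to work at the exponent $1/s$. Every selection exponent in the table is larger once $s\ge3$, including the one for unknown designs.

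\section{Discussion and conclusion}\label{discussion}

In monotone models, selection is polynomially easier than estimation, whatever the interactions. With a known design, one split gives a dimension-free exponent, and a search of depth two gives the best exponent. Without knowledge of the design, no method has a dimension-free exponent, even if the dependence among the predictors is weak.

The results have limits. The constants in our theorems can grow exponentially with $s$, and we have not tuned the algorithms for practical use. The logarithmic factor in Theorem \ref{forward} has not been optimized. Proposition \ref{sq} concerns a restricted model of computation. We do not know whether $\tu$ can be attained in time $p^{O(1)}$ with an exponent independent of $s$.

\appendix

\section{Proof of Lemmas \ref{env} and \ref{iso}}\label{appA}

Extend a nondecreasing $f:[0,1]^d\to[0,2]$ to $\mathbb R^d$ by clipping each coordinate to $[0,1]$. Put $\osc_rf(x)=f(x+r)-f(x-r)$.

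\begin{lemma}\label{osc}
(a) $\int_{[0,1]^d}\osc_rf\le Cr$.

(b) Let $\epsilon>0$ and $r_t=(\epsilon/t^2)^{1/d}$. Let $O_t$ be the set of $x\in[0,1]^d$ that lie within $r_t$ of the boundary or satisfy $\osc_{r_t}f(x)>t$. Then $\sum_{t\text{ dyadic}}t^2|O_t|\le C\epsilon^{\theta_d}$.
\end{lemma}

\begin{proof}
Write $x=y+v$ with $v=x_1$ and $y\in\{0\}\times[-1,1]^{d-1}$. For fixed $y$, the function $v\mapsto f(y+v)$ is nondecreasing and rises by at most $2$. The integral of $\osc_rf$ along this line is therefore at most $4r$, which proves (a).

For $d=1$, part (a) gives $|O_t|\le C\min(1,\epsilon/t^3)$, and (b) follows by summation. For $d\ge2$ we have $t^2r_t\le\epsilon^{1/d}t$. Points near the boundary thus contribute at most $C\epsilon^{1/d}$.

For the other points, fix a line. Call $[v-r_t,v+r_t]$ \emph{$t$-heavy} if $f$ rises by more than $t$ across it. For $t=1,1/2,\dots$ in turn, choose a maximal family of $t$-heavy intervals that are disjoint from each other and from all those chosen earlier. If $n_t$ are chosen at level $t$, then $\sum_ttn_t\le2$. Every $t$-heavy interval meets a chosen interval of some level $t'\ge t$, so its center is within $2r_t$ of that interval's center. The line therefore contributes at most
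\[
\sum_t4t^2r_t\sum_{t'\ge t}n_{t'}\le4\epsilon^{1/d}\sum_{t'}2t'n_{t'}\le16\epsilon^{1/d}.
\]
Integrating over $y$ proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{env}]
Since $|g(x,u)-g(x,1/2)|\le D(x,u)$, we have $T_j\le\Lambda^s\Theta$.

Fix $(x,u)$ with $u\le1/2$, and put $f_u=g(\cdot,1-u/2)+g(\cdot,u/2)$. Suppose that both boxes $A_t^\pm$ lie in the cube. Let $D_t=\E[Y\mid A_t^+]-\E[Y\mid A_t^-]$. By monotonicity,
\begin{equation}\label{sandwich}
D(x,u)\le D_t\le D(x,u/2)+\osc_{r_t}f_u(x).
\end{equation}
The number $N$ of observations in either box is binomial, with mean $\mu\ge c\kappa/t^2$. We have $\PP(N=0)\le1/\mu$ and $\E[N^{-1};N\ge1]\le2/\mu$. Therefore
\begin{equation}\label{mse}
\E(\widehat D_t-D_t)^2\le Ct^2/\kappa,
\end{equation}
where $C$ does not depend on $\kappa$.

\emph{The signal.} If $D(x,u)>0$, choose a dyadic $t$ with $t\le D(x,u)<2t$. By \eqref{sandwich}, \eqref{mse} and Chebyshev's inequality,
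\[
\PP\big(w(x,u)<D(x,u)/2\big)\le\sum_{t'\le t}\PP(\widehat D_{t'}<t/2)\le\sum_{t'\le t}\frac{Ct'^2}{\kappa t^2}\le\frac C\kappa .
\]
Levels whose boxes leave the cube contribute nothing, since $\widehat D_{t'}=1$ there. Take $\kappa$ large. By Markov's inequality, $\int D^2\one\{w<D/2\}\le\Theta/2$ with probability at least $1-\alpha/2$. On that event, $\ip{\phi}{g}=\ip{w}{D}/2\ge\Theta/8$.

\emph{The norm.} The definition of $w$ gives $w\le\max(t,2\widehat D_t)$ for every dyadic $t$. Let $O_t$ be the sets of Lemma \ref{osc} for $f_u$ and $\epsilon=\kappa/(nu)$. If $x\notin O_t$, then \eqref{sandwich} and \eqref{mse} give $\E w(x,u)^2\le C(t^2+D(x,u/2)^2)$. Either $x\in O_1$, and we use $w\le1$, or $x\in O_{t/2}\setminus O_t$ for some $t$. In both cases,
\[
\E w(x,u)^2\le CD(x,u/2)^2+C\sum_tt^2\one_{O_t}(x).
\]
Integrate over $x$ and $u$, using Lemma \ref{osc}(b) and $\theta_d\le2/3$. This yields
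\[
\E\|\phi\|^2\le C\Theta+C\int_0^{1/2}\Big(\frac{\kappa}{nu}\Big)^{\theta_d}du\le C(\Theta+R).
\]
Markov's inequality completes the proof.
\end{proof}

For nondecreasing $\psi:[0,1]\to[0,1]$ and uniform $u$, we will use
\begin{equation}\label{infl}
\Var\,\psi(u)\le\E|\psi(u)-\psi(1/2)|=\E\,\psi(u)\xi(u).
\end{equation}

\begin{proof}[Proof of Lemma \ref{iso}]
If $u\in E$, then $E$ contains every point above $u$, so $\prod_i(1-u_i)\le\eta$. The $k$ smallest factors thus have product at most $\eta^{k/m}$. Round each of them up to $\calD\cup\{1\}$. The rounded product is at most $v=2^k\eta^{k/m}$. This remains true if some factor was below $2^{-\ell}$, because $2^{-\ell}\le\eta$.

Hence $E$ is covered by at most $N=(m\ell+1)^k$ boxes of volume at most $v$, each an intersection of at most $k$ upper tails. One of them, $O=H_1\cap\dots\cap H_q$, has $|E\cap O|\ge\eta/N$.

Suppose that $v\le1/(2N)$. Then $\ip{\one_E}{\one_O-|O|}\ge\eta/(2N)$. In the identity
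\[
\one_O-|O|=\sum_{i=1}^q\Big(\prod_{i'>i}|H_{i'}|\Big)\one_{H_1\cap\dots\cap H_{i-1}}(\one_{H_i}-|H_i|),
\]
each term has norm at most $\sqrt{|O|}$. So one of these branches has $\delta_\pi(\one_E)\ge\eta/(2kN\sqrt v)$, as required.

Suppose instead that $v>1/(2N)$, so that $\eta^{-k/(2m)}\le C\sqrt N$. The Efron--Stein inequality and \eqref{infl} give $\eta/4\le\eta(1-\eta)\le\sum_i\ip{\one_E}{\xi(u_i)}$. Each summand is $\delta_\pi(\one_E)$ for a median split. One of them is at least $\eta/(4m)\ge c\eta^{1-k/(2m)}/\sqrt N$.
\end{proof}

\section{Proof of the upper bounds in Theorems \ref{known} and \ref{unknown}}\label{appB}

For each $j\in S$, fix a triple $(B,e,j)$ as in Lemma \ref{env}. Choose $\kappa$ so that \eqref{envineq} holds for all these triples with probability at least $1-\alpha/3$. We condition on a first sample for which it does.

\begin{proof}[Proof of Theorem \ref{known}(a)]
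There are at most $s(2p)^s$ triples. For large $C_0$, inequality \eqref{dev} with $\lambda=C_0\nu$ holds for all of them with probability at least $1-\alpha/3$.

If $j\notin S$, then $g_B$ does not depend on $u$, while $\phi_{B,e,j}$ is odd under $u\mapsto1-u$. Their inner product vanishes, so $j$ is not selected. If $j\in S$, the fixed triple has $g_B=g$. Its stump is significant provided that
\[
\Theta/8>3\big(\sqrt{C(\Theta+R)\lambda}+\lambda\big).
\]
This holds when $\Theta\ge\Lambda^{-s}T_j$ exceeds a large multiple of $\nu+\sqrt{\nu R}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}(a)]
Put $M=n^2h^d$ and $\lambda=(\log p)/M$. We have $h\le\tu$, $nh^d\le1$ and $\lambda\le C\nu(1+1/(n\tu^d))$. Consequently,
\begin{equation}\label{lam}
\lambda R\le C\tu^2\qquad\text{and}\qquad\lambda\le C\tu .
\end{equation}
The first bound follows from $\nu R\le\tu^2$ and $\nu R/n\le\tu^{d+2}$. It implies the second if $\tu\le R$. Otherwise $n\tu^d\ge1$, and so $\lambda\le C\nu$.

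Consider one test, and condition on the cell of every observation. The summands of $U$ are then independent. Each is built from two independent draws whose coordinates in $B\cup J$ have a density within constant factors of the uniform density on $\{x\in Z\}$. Let $\bar U$ be the conditional mean of $U$. Apply Bernstein's inequality as in Lemma \ref{conc}, and take a union bound over the at most $p^C$ tests. With probability at least $1-\alpha/3$, every test satisfies
\begin{equation}\label{Udev}
|U-\bar U|\le C_0(\sqrt{\Gamma\log p}+\log p).
\end{equation}
For the candidate $S$ with the true signs, $\mathbf X\preceq\mathbf X'$ implies $g(\mathbf X)\le g(\mathbf X')$. Hence $\bar U\le0$, and this candidate is never rejected.

It remains to reject every candidate that omits some $j\in S$. Use the triple fixed for $j$. Let $g_Z^-(u)$ and $g_Z^+(u)$ be the values of $g(\cdot,u)$ at the lowest and highest corners of $Z$. Put
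\[
a_Z=\int w_Z(u)\,|g_Z^-(u)-g_Z^-(1/2)|\,du=\int w_Z\,\xi\,g_Z^-,\qquad b_Z=\int(g_Z^+-g_Z^-).
\]
When $u>1/2>u'$,
\[
g(\mathbf X)-g(\mathbf X')\ge|g_Z^-(u)-g_Z^-(1/2)|+|g_Z^-(u')-g_Z^-(1/2)|-(g_Z^+-g_Z^-)(u').
\]
Under the uniform density, the event $\mathbf X\preceq\mathbf X'$ has probability $2^{-|J|}$. It is independent of $(u,u')$ because $j\notin J$. Comparing the positive and negative terms with the uniform density separately, we obtain
\begin{equation}\label{Ubar}
\bar U\ge\sum_{Z\text{ paired}}(c\,a_Z-C\,b_Z).
\end{equation}
Neither this lower bound nor $\Gamma$ depends on the candidate.

Now sum over all cells. Lemma \ref{osc}(a) gives $h^d\sum b_Z\le Ch$. When $\Theta$ is a large multiple of $\tu$, it follows that
\[
h^d\sum a_Z\ge\ip{\phi}{g}-Ch\ge\Theta/16 .
\]
Jensen's inequality gives $h^d\sum\|w_Z\|^2\le\|\phi\|^2\le C(\Theta+R)$.

Each cell is paired with probability between $cMh^d$ and $CMh^d$. These events are negatively correlated, because multinomial counts are negatively associated \cite{JP}. Since $0\le a_Z\le1$, the variance of $\sum_{\text{paired}}a_Z$ is at most its mean. That mean is at least $cM\Theta$, which is large by \eqref{lam}. By the inequalities of Chebyshev and Markov, with probability at least $1-\alpha/(3s)$,
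\[
\sum_{\text{paired}}a_Z\ge cM\Theta,\qquad\sum_{\text{paired}}b_Z\le CMh,\qquad\Gamma\le CM(\Theta+R).
\]
Then $\bar U\ge cM\Theta$ by \eqref{Ubar}. By \eqref{lam}, the right side of \eqref{Udev} is at most $CM(\sqrt{\Theta\tu}+\tu)$. If $\Theta/\tu$ is large enough, every candidate omitting $j$ is therefore rejected. A union bound over $j\in S$ finishes the proof.
\end{proof}

\section{Proof of the lower bounds in Theorems \ref{known} and \ref{unknown}}\label{appC}

We use the following form of Fano's inequality.

\begin{lemma}\label{fano}
Consider $M\ge\sqrt p$ laws $P_j$ with $\KL(P_j\|P_0)\le(\log p)/12$. For any disjoint events $\mathcal E_j$, some $j$ has $P_j(\mathcal E_j)\le3/4$.
\end{lemma}

\begin{proof}
Choose $j$ with $P_0(\mathcal E_j)\le1/M$. If $P_j(\mathcal E_j)>3/4$, then $\KL(P_j\|P_0)$ is at least the divergence of Bernoulli$(3/4)$ from Bernoulli$(1/M)$. That divergence exceeds $0.13$ for $M=2$ and $\frac34\log M-0.57$ for $M\ge3$. In both cases it exceeds $(\log M)/6$, a contradiction.
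\end{proof}

Let $d=s-1$, $x=(x_1,\dots,x_d)$ and $\xi_j=\xi(x_j)$. For each $j>d$ we construct a prior on models of the form
\[
g=\frac{x_1+\dots+x_d}{2d}+\frac12G(x,\xi_j),
\]
where $G$ is nondecreasing with values in $[0,1]$. Total effects are at least $\Lambda^{-s}$ times their values under the uniform design. Since nondecreasing functions of one variable are positively correlated, $T_1,\dots,T_d\ge c$.

Let $P_j$ be the resulting law of the data. It suffices to show that $\KL(P_j\|P_0)\le(\log p)/12$ for a common $P_0$, and that $T_j$ has the claimed order with prior probability at least $19/20$. Indeed, a selector with error at most $1/5$ would then give $P_j(\widehat S=\{1,\dots,d,j\})\ge0.76$ for every $j$, contrary to Lemma \ref{fano}. Each term of the thresholds can be treated separately.

\paragraph{The term $\nu$.} Take $G=1/2+b\xi_j$ with $b^2=c\nu$, and let $P_0$ correspond to $b=0$. The divergence is $nb^2/(8\sigma^2)$, and $T_j\ge cb^2$.

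If $R\le C\nu$, the other two terms are at most $C\nu$, because $1/n\le R^d$. We may therefore assume from now on that $R/\nu$ exceeds a large constant.

\paragraph{The term $\sqrt{\nu R}$.} Cut $[0,1]^d$ into $m^d$ equal cells. A \emph{layer} is the set of cells whose integer indices have a given sum. Distinct cells of a layer contain no comparable points. We choose $K$ \emph{active} cells as follows.
\begin{itemize}
\item If $d=1$, let $m=\lceil n^{1/3}\rceil$ and $b=1/(2m)$. All cells are active, and $G_0=(i-1/2)/m$ on the $i$th cell.
\item If $d\ge2$, let $m=\lceil n^{1/d}\rceil$ and $b=1/2$. The active cells form a largest layer, so $m^{d-1}/d\le K\le m^{d-1}$. Let $G_0$ be $0$ below this layer, $1/2$ on it, and $1$ above it.
\end{itemize}
In both cases $K\asymp nR$ and $nb^2m^{-d}\asymp1$. Put
\[
G=G_0+b\,\xi_j\sum_{Z\text{ active}}\omega_Z\one_Z(x),
\]
where the $\omega_Z$ are independent Bernoulli variables with mean $\varpi=c_1\sqrt{(\log p)/K}$. This function is nondecreasing. Let $P_0$ correspond to $G=G_0$.

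Given the predictors, the cells are independent. In a cell with $N_Z$ observations, the chi-squared divergence of the mixture from the null is $\varpi^2(\exp(N_Zb^2/(4\sigma^2))-1)$. The exponential has bounded expectation, because $N_Z$ is binomial with $b^2\E N_Z\le C$. Hence $\KL(P_j\|P_0)\le CK\varpi^2\le(\log p)/12$ for small $c_1$.

Since $K\varpi$ is large, $\sum\omega_Z\ge K\varpi/2$ with probability at least $19/20$. In that case
\[
T_j\ge cb^2m^{-d}K\varpi\ge c\sqrt{K\log p}\,/n\ge c\sqrt{\nu R}.
\]
This proves Theorem \ref{known}(b).

\paragraph{The term $(\nu R/n)^{1/(s+1)}$.} For $d=1$ this term is at most $\sqrt{\nu R}$, so let $d\ge2$. Keep the active cells, and keep $G=G_0$ outside them. Cut each active cell into $M^d$ subcells. Independently in each active cell, choose one of its $d(M-1)+1$ layers of subcells uniformly at random. Set $G=0$ below that layer and $G=1$ above it.

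Put $\gamma=(\Lambda-1)/(\Lambda+1)$. Under $P_j$, each subcell of a chosen layer independently receives one of three types:
\begin{center}
\begin{tabular}{ccc}
probability & $G$ & density of $X_j$ given $x$\\
\hline
$\gamma/(1+\gamma)$ & $\one\{\xi_j=1\}$ & $1$\\
$1/(2+2\gamma)$ & $1$ & $1-\gamma\xi_j$\\
$1/(2+2\gamma)$ & $0$ & $1+\gamma\xi_j$
\end{tabular}
\end{center}
Elsewhere $X_j$ is uniform given $x$. The vector $x$ is uniform, and the remaining coordinates are uniform and independent of everything else. The joint density lies in $[1-\gamma,1+\gamma]$, so Assumption \ref{A2} holds. Under $P_0$ the design is uniform, and on each subcell of a chosen layer $G$ is $0$ or $1$ with equal probability.

Consider a single observation in such a subcell. Under both laws, the pair $(G,\xi_j)$ is uniform on $\{0,1\}\times\{\pm1\}$. So only subcells with two or more observations can distinguish the laws.

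Condition on all the vectors $x$. The active cells are then independent. Fix one that contains $N$ observations, and let $N_2$ be the number of pairs among them that share a subcell. Let $f_{j,l}$ and $f_{0,l}$ be the densities of their values $(\xi_j,Y)$ given that layer $l$ was chosen. Let $f_j$ and $f_0$ be the averages over $l$. By the preceding paragraph, $f_{j,l}=f_{0,l}$ for all but at most $N_2$ values of $l$.

Any two densities $f',f''$ obtained by fixing all the hidden choices satisfy $\int f'^2/f''\le C^N$. By joint convexity of $(y,z)\mapsto y^2/z$, the same holds for their mixtures. Therefore
\[
\int\frac{(f_j-f_0)^2}{f_0}\le\Big(\frac{N_2}M\Big)^2\max_l\int\frac{(f_{j,l}-f_{0,l})^2}{f_0}\le2\Big(\frac{N_2}M\Big)^2C^N.
\]
Now $\E[N_2^2\mid N]\le N^4M^{-d}$, and $N$ is binomial with mean at most $1$. Summing over the active cells gives $\KL(P_j\|P_0)\le CKM^{-d-2}$. This is at most $(\log p)/12$ for an integer $M\asymp(R/\nu)^{1/(d+2)}$.

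The total volume of the subcells of the first type is a sum of $K$ independent terms. Each is at most $m^{-d}/M$ and has mean at least $cm^{-d}/M$. Since $K$ is large, Chebyshev's inequality shows that, with probability at least $19/20$,
\[
T_j\ge cKm^{-d}/M\ge cR(\nu/R)^{1/(d+2)}=c(\nu R/n)^{1/(s+1)}.
\]
The last step uses $R^d=1/n$. This proves Theorem \ref{unknown}(b). \qed

\section{Proof of Theorem \ref{forward}}\label{appD}

\paragraph{Step 1: a good event.} On the first sample, we require \eqref{dev} at level $\lambda_0$ for all $\one_Z$ and $\phi_{Z,\pi}$, where $J\subset S$ and $\pi$ uses only coordinates of $S\setminus J$. There are at most $Cn\ell^{k+1}$ such functions. On the second sample, we require \eqref{dev} at level $\lambda$ for every $\phi_{W,\pi}$ that the algorithm would test from any $J\subset S$. There are at most $Cp^k\ell^{k+2}$ of these, and the first sample determines them. For large $C_0$, both requirements hold with probability at least $1-1/n$. We work on this event.

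If the last variable of $\pi$ is irrelevant, then $\Delta(W,\pi)=0$. By \eqref{sig} and induction, $J\subset S$ at all times. Let $J$ be the final set, and put $d=|J|$ and $m=|S\setminus J|$. We may assume that $m\ge1$. The last round then added nothing, so
\begin{equation}\label{stop}
\Delta(W,\pi)<16\lambda\quad\text{for every pair tested in that round.}
\end{equation}

\paragraph{Step 2: reduction to one level.} From here on we use the good event only through \eqref{sig} and through differences of cell means. These statements are unaffected by reflecting coordinates or replacing $g$ by $1-g$. So assume that $g(x,u)$ is nondecreasing, where $x\in[0,1]^J$ and $u\in[0,1]^{S\setminus J}$.

Let $y(x)$ be a measurable median of $g(x,\cdot)$ under Lebesgue measure. The left side $V$ of \eqref{fwd} is at most $\Lambda^s\|g-y\|^2$. By the same symmetry, assume that $(g-y)_+$ accounts for at least half of this squared norm. For $t,\eta\in\calD$, put
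\[
F=F(t,\eta)=\big\{x:\ |\{u:g(x,u)>y(x)+t\}|\ge\eta\big\}.
\]
Dyadic decomposition of the height and of the volume gives
\begin{equation}\label{level}
V\le C\ell^2\max_{t,\eta\in\calD}t^2\eta\,|F(t,\eta)|+C/n .
\end{equation}
Fix $t$ and $\eta$ with $F$ nonempty. For a small constant $c_0\le1$, put
\[
\beta=1-\frac{\min(k,m)}{2m}\in[1/2,1),\qquad b=c_0\ell^{-2k}\,t\,\eta^\beta .
\]

Below, $\pi$ ranges over the at most $C\ell^k$ upper branches of depth at most $k$ in the coordinates $u$. Write $\delta_\pi(x)=\delta_\pi(g(x,\cdot))\ge0$. The integral of $g\,\one_Q(\one_H-|H|)$ over the coordinates of $\pi$ is nonnegative for every value of the other coordinates. Replacing the law of $\mathbf X_{S\setminus B}$ by the uniform law therefore changes it only by a constant factor, and
\begin{equation}\label{equiv}
\Delta(W,\pi)\asymp\frac1{|W|}\Big(\int_W\delta_\pi(x)\,dx\Big)^2 .
\end{equation}

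\paragraph{Step 3: a dichotomy.} Let $x\in F$, and let $\psi\ge g(x,\cdot)$ be nondecreasing with values in $[0,1]$. We claim that
\begin{equation}\label{dich}
\int\big(\psi-g(x,\cdot)\big)\ge t/8\qquad\text{or}\qquad\max_\pi\delta_\pi(\psi)\ge b .
\end{equation}
Suppose that $|\{\psi>y(x)+t/2\}|>3/4$. For every $z\in(y(x),y(x)+t/2)$, the volume of $\{\psi>z\}$ then exceeds that of $\{g(x,\cdot)>z\}$ by at least $1/4$. Integrating over $z$ gives the first alternative.

Otherwise, $|\{\psi>z\}|\in[\eta,3/4]$ for every $z\in(y(x)+t/2,y(x)+t)$. Write $\psi=\int_0^1\one\{\psi>z\}\,dz$ and apply Lemma \ref{iso} with depth $\min(k,m)$. This gives $\sum_\pi\delta_\pi(\psi)\ge c\ell^{-k}t\eta^\beta$, and the second alternative follows.

Taking $\psi=g(x,\cdot)$ in \eqref{dich} shows that
\begin{equation}\label{point}
\max_\pi\delta_\pi(x)\ge b\qquad\text{for all }x\in F.
\end{equation}

\paragraph{Step 4: the volume of $F$.} Let $C_1$ be a large constant. If $b^2<C_1\lambda$, then
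\begin{equation}\label{small}
t^2\eta\,|F|\le(t^2\eta^{2\beta})^{1/(2\beta)}\le C\ell^{4k}\lambda^{1/(2\beta)}.
\end{equation}
Assume now that $b^2\ge C_1\lambda$, so that $\eta\ge\lambda^{1/(2\beta)}$. Then $d\ge1$, since for $d=0$ the bounds \eqref{equiv} and \eqref{point} contradict \eqref{stop}. Let $a$ be the smallest dyadic number with $a^db^2\ge C_1\lambda_0$. Because $b\le1$, this mesh is used by the algorithm. It satisfies $a^db^2\le2^dC_1\lambda_0$.

Let $Z$ be a cell of side $a$ that is not a boundary cell and contains a point $x\in F$. Apply \eqref{dich} with $\psi$ equal to the average of $g(x',\cdot)$ over $x'\in Z+a$. Every point of $Z-a$ lies below $x$, so one of the following holds.
\begin{itemize}
\item[(i)] For some $\pi$, the average of $\delta_\pi$ over $Z+a$ is at least $b$.
\item[(ii)] The averages of $g_J$ over $Z+a$ and $Z-a$ differ by at least $\Lambda^{-s}t/8$.
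\end{itemize}

\emph{Cells of type (i).} By \eqref{sig} and \eqref{equiv}, the region $W(a,\pi)$ contains every cell on which $\delta_\pi$ averages at least $b$. On each of its cells, $\delta_\pi$ averages at least $cb$. Hence $\Delta(W(a,\pi),\pi)\ge cb^2|W(a,\pi)|$, and \eqref{stop} gives $|W(a,\pi)|\le C\lambda/b^2$. The cells of type (i) thus have total volume at most $C\ell^k\lambda/b^2$.

\emph{Cells of type (ii) and boundary cells.} Let $t'$ be the largest dyadic number not exceeding $\Lambda^{-s}t/16$. It belongs to $\calD$, because $t\ge b\ge\sqrt{C_1\lambda}$. Every estimated cell mean is accurate to within $2\sqrt{\lambda_0/a^d}\le2t/\sqrt{C_1}\le t'/4$. So $W=W(a,t')$ contains all these cells.

On each cell of $W$ that is not a boundary cell, $\osc_{2a}g_J>t'/2$. By Lemma \ref{osc}(a), $|W|\le C\min(1,a/t)$. By \eqref{point}, some $\pi$ has $\int_W\delta_\pi\ge c\ell^{-k}b\,|F\cap W|$. Together with \eqref{equiv} and \eqref{stop}, this bounds $|F\cap W|$. Combining the two types,
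\begin{equation}\label{Fbound}
|F|\le C\ell^k\bigg(\frac\lambda{b^2}+\frac{\sqrt{\lambda\min(1,a/t)}}{b}\bigg).
\end{equation}

\paragraph{Step 5: conclusion.} Put $\theta=\theta_d$. Checking $d=1$ and $d\ge2$ separately gives $\min(t^2,ta)\le(a^dt^2)^\theta$. Also $a^dt^2\le C\ell^{4k}\lambda_0\eta^{-2\beta}$. Hence \eqref{Fbound} yields
\[
t^2\eta\,|F|\le C\ell^{5k}\Big(\lambda\eta^{1-2\beta}+\sqrt{\lambda\lambda_0^\theta}\;\eta^{1-\beta-\beta\theta}\Big).
\]
Each term is a power of $\eta$, so it is largest at an endpoint of $[\lambda^{1/(2\beta)},1]$. Using $\lambda_0\le\lambda$, we obtain
\[
t^2\eta\,|F|\le C\ell^{5k}\Big(\lambda^{1/(2\beta)}+\sqrt{\lambda\lambda_0^\theta}\Big).
\]
Finally, $\lambda\le C\ell\nu$, and $\lambda_0^\theta\le C\ell R$ because $d\le s-1$. Moreover $\nu\le1$, and $1/(2\beta)\ge s/(2s-k)$ because $\min(k,m)/m\ge k/s$. Substituting the last display and \eqref{small} into \eqref{level} proves \eqref{fwd}. The final assertion holds because $T_j\le V$ for every $j\notin\widehat S$. \qed

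\section{Proof of Propositions \ref{marginal} and \ref{sq}}

\begin{proof}[Proof of Proposition \ref{marginal}]
By \eqref{infl}, $|\E\,\xi(X_j)Y|\ge T_j$ for $j\in S$. The same expectation vanishes for $j\notin S$. Hoeffding's inequality and a union bound prove the first claim.

For the second, take the function \eqref{example} with $j\in\{2,\dots,p\}$ and $\epsilon^2=\nu/48$. Then $T_1\ge c$ and $T_j=\epsilon/2$. Delete $X_1$ from the data. Given the remaining predictors, $g(\mathbf X)$ is Bernoulli with mean $1/2+\epsilon\xi(X_j)$. The divergence from the case $\epsilon=0$ is therefore at most $4n\epsilon^2=(\log p)/12$. The highest-ranked variable among $2,\dots,p$ is a function of the reduced data, so Lemma \ref{fano} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sq}]
Define $\rho\le1/2$ by $\rho^{2s-k}=c_1/N$, with $c_1$ small. Let $S$ be a uniformly random set of size $s$, and put $g=\prod_{i\in S}\one\{x_i\ge1-\rho\}$. Every relevant variable has total effect $\rho^s(1-\rho)$. Relative to the model $g=0$, the likelihood ratio of one observation is $1+g(\mathbf x)L(y)$, where $L$ has mean zero and finite variance.

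Let $\chi_I$ be the product of the standardized indicators $\one\{x_i\ge1-\rho\}$ over $i\in I$. After normalization, the functions $\chi_IL$ are orthonormal and centered under the null model. Consider a query with null mean $\mu_0$, true mean $\mu$, and coefficients $\psi_I$ in this system. Then $\sum_I\psi_I^2\le v$, where $v=\mu_0(1-\mu_0)$. The coefficient of $\chi_I$ in $g$ is at most $\rho^{s-|I|/2}$ for $I\subset S$, and is zero otherwise. Hence
\[
(\mu-\mu_0)^2\le C\rho^{2s-k}v+C\sum_{I\subset S,\ |I|>k}\psi_I^2 .
\]
The last sum has expectation at most $(s/p)^{k+1}v$. For small $c_1$, Markov's inequality gives $(\mu-\mu_0)^2\le v/(4N)$, except with probability $CNp^{-k-1}$. Since $v\le\mu(1-\mu)+|\mu-\mu_0|$, this bound makes $\mu_0$ a legal answer.

Run the algorithm with the answers $\mu_0$. Its output does not depend on $S$, so it is correct with probability at most $1/\binom ps\le1/6$. If it makes $q$ queries, all the answers are legal except with probability $CqNp^{-k-1}$. Success with probability $4/5$ thus requires $q\ge c\,p^{k+1}/N$.
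\end{proof}

\end{document}
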